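# A Short Proof of the He–Du Viscosity Theorem for Split Variational Inequalities and Fixed Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Du proved strong convergence of a viscosity scheme in real Hilbert spaces for a split problem involving two inverse strongly monotone operators and countably many nonexpansive mappings. The problem is assumed to have a solution, and the scheme must evaluate the second operator only on its domain. We give a short, self-contained proof of their theorem. A maximum principle for real sequences selects a subsequence on which the whole argument takes place, so we need no asymptotic regularity, no limit $W$-mapping, no lemma on recursive inequalities and no case distinction. We keep their conditions that the viscosity weights tend to zero with divergent sum and that the step sizes stay in a compact subinterval of the admissible range. Their slow-variation condition on the step sizes and their uniform bound on the $W$-mapping weights are not used.

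## 1. Introduction

All Hilbert spaces below are real, $\mathbb N=\{1,2,\dots\}$, $I$ is the identity, and $F(R)$ is the fixed point set of a mapping $R$. For a nonempty closed convex set $C$ and an operator $T$ defined on $C$, write
$$
\mathrm{VI}(C,T)=\{p\in C:\langle Tp,v-p\rangle\ge 0\ \text{ for all } v\in C\}. \tag{1.1}
$$
Given closed convex sets $C\subset H_1$, $K\subset H_2$ and a bounded linear operator $A:H_1\to H_2$, the split variational inequality problem of Censor, Gibali and Reich [1] asks for $p\in \mathrm{VI}(C,T)$ with $Ap\in \mathrm{VI}(K,S)$.

In 2005, Iiduka and Takahashi [2] approximated a point of $F(R)\cap\mathrm{VI}(C,T)$, with $R$ nonexpansive and $T$ inverse strongly monotone, by an anchored iteration. In 2007, Chen, Zhang and Fan [3] replaced the anchor by a contraction $f$, as in Moudafi's viscosity method [4], and studied
$$
x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)RP_C(x_n-\beta_nTx_n). \tag{1.2}
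$$
In 2012, He and Du [5, Theorem 3.5] extended this approach to the set
$$
\Omega=\Big\{p\in \mathrm{VI}(C,T)\cap\bigcap_{i=1}^\infty F(T_i):\ Ap\in \mathrm{VI}(K,S)\cap F(U)\Big\}, \tag{1.3}
$$
where $T,S$ are inverse strongly monotone, $T_i,U$ are nonexpansive, and $\Omega\neq\emptyset$. Their proof has eight steps and more than sixty numbered formulas. It first obtains $x_{n+1}-x_n\to0$ from Suzuki's lemma [6] and uniform approximation of the limit $W$-mapping. It then identifies weak cluster points through Opial's condition and maximal monotonicity, and concludes with Xu's lemma [7].

Later methods avoid the first of these stages. Aoyama and Kohsaka [8] and Aoyama and Toyoda [9] proved general convergence theorems for sequences of mappings with strong nonexpansiveness properties. The closest work we know is that of Sulaver [10], who treats a different viscosity scheme in one space and handles $W$-mappings without passing to their limit. In [9] and [10] the convergence argument has two parts. One uses Maingé's device [11] for indices at which the error increases, and the other uses a recursive estimate of Xu's type. Saejung and Yotkaew [12] package these two arguments as one lemma.

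In this paper we prove the theorem of He and Du from textbook facts, with two simplifications over these methods. First, the two-part argument is replaced by the choice of a maximizer in a finite set (Lemma 2.3). This gives a subsequence along which every stage of the algorithm has the same limiting distance from the solution, and a single passage to the limit shows that this distance is zero. Second, all four kinds of constraint in (1.3) are treated as variational inequalities, so one lemma gives both the convexity of $\Omega$ and the location of the weak limit. Remark 3.4 identifies the ingredients taken from earlier work.

## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. In this section $H$ is a Hilbert space, $E\subset H$ is nonempty, closed and convex, and $E\subset D\subset H$. The metric projection $P_E$ is nonexpansive and satisfies
$$
\langle z-P_Ez,\,v-P_Ez\rangle\le0\qquad(z\in H,\ v\in E). \tag{2.1}
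$$
We also use the identity
$$
\|\tau x+(1-\tau)y\|^2=\tau\|x\|^2+(1-\tau)\|y\|^2-\tau(1-\tau)\|x-y\|^2 . \tag{2.2}
$$
The only other outside facts needed are Banach's contraction principle and the basic properties of weak convergence, including weak sequential compactness of bounded sets and weak closedness of closed convex sets; see [13].

An operator $B:D\to H$ is *monotone* if $\langle Bx-By,x-y\rangle\ge0$ for all $x,y\in D$. For $u>0$, it is *$u$-inverse strongly monotone* if
$$
\langle Bx-By,x-y\rangle\ge u\|Bx-By\|^2\qquad(x,y\in D).
$$
In that case it is monotone and $1/u$-Lipschitz.

If $R:E\to E$ is nonexpansive, then $B=I-R$ is monotone and $2$-Lipschitz on $E$, and
$$
P_E(x-Bx)=Rx\quad(x\in E),\qquad \mathrm{VI}(E,I-R)=F(R). \tag{2.3}
$$
For the nontrivial inclusion in the second equality, take $v=Rp$ in (1.1).

Given $T_1,T_2,\dots:C\to C$ and $\lambda_1,\lambda_2,\dots\in(0,1)$, the *$W$-mappings* [14] are defined by
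$$
U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I\quad(1\le k\le n),\qquad W_n=U_{n,1}. \tag{2.4}
$$
In particular $W_0=I$. We use nothing about them beyond this definition.

**Lemma 2.1.** *Let $B:D\to H$ be monotone and Lipschitz.*

(i) *$\mathrm{VI}(E,B)=\{p\in E:\langle Bv,v-p\rangle\ge0\text{ for all }v\in E\}$. In particular, this set is closed and convex.*

(ii) *Let $s_n\in D$ and $t_n=P_E(s_n-\beta_nBs_n)$, where $\inf_n\beta_n>0$. If $s_n\rightharpoonup p$ and $s_n-t_n\to0$, then $p\in\mathrm{VI}(E,B)$.*

*Proof.* (i) Monotonicity gives the inclusion $\subset$. For the converse, replace $v$ by $p+\tau(v-p)$, divide by $\tau$, and let $\tau\downarrow0$.

(ii) Since $t_n\rightharpoonup p$, we have $p\in E$. For $v\in E$, monotonicity and (2.1) give
$$
\langle Bv,v-t_n\rangle\ge\langle Bt_n,v-t_n\rangle\ge\Big\langle Bt_n-Bs_n+\frac{s_n-t_n}{\beta_n},\,v-t_n\Big\rangle\longrightarrow0 .
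$$
Thus $\langle Bv,v-p\rangle\ge0$, and (i) applies. $\square$

**Lemma 2.2.** *Let $B:D\to H$ be $u$-inverse strongly monotone, $p\in\mathrm{VI}(E,B)$, $x\in D$, $\beta>0$ and $y=P_E(x-\beta Bx)$. Then*
$$
\|y-p\|^2\le\|x-p\|^2-\Big(1-\frac{\beta}{2u}\Big)\|x-y\|^2 .
$$

*Proof.* Put $d=Bx-Bp$. By (2.1) and $\langle Bp,y-p\rangle\ge0$,
$$
\langle x-y,y-p\rangle\ge\beta\langle d,y-p\rangle\ge\beta\big(u\|d\|^2-\|d\|\,\|x-y\|\big)\ge-\frac{\beta}{4u}\|x-y\|^2 .
$$
Insert this in $\|x-p\|^2=\|x-y\|^2+2\langle x-y,y-p\rangle+\|y-p\|^2$. $\square$

The last lemma is a maximum principle: a bounded sequence approaches its upper limit at places where it is almost nondecreasing.

**Lemma 2.3.** *Let $\{e_n\}_{n\ge0}$ be a bounded real sequence with $L=\limsup_n e_n$. Let $\alpha_n>0$ with $\sum_n\alpha_n=\infty$, and let $\varepsilon>0$. Then there is a subsequence of indices $n$ along which*
$$
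e_{n+1}\to L\qquad\text{and}\qquad e_n\le e_{n+1}+\varepsilon\alpha_n . \tag{2.5}
$$

*Proof.* Put $\varphi_k=e_k+\varepsilon\sum_{i<k}\alpha_i$, so that $\varphi_k\to\infty$. Choose $m_j\to\infty$ with $e_{m_j}\to L$, and let $k_j$ maximize $\varphi$ on $\{0,\dots,m_j\}$. From $\varphi_{k_j}\ge\varphi_{m_j}$ we get both $k_j\to\infty$ and $e_{k_j}\ge e_{m_j}$. Hence $e_{k_j}\to L$. For large $j$ and $n=k_j-1$, the inequality in (2.5) is just $\varphi_n\le\varphi_{n+1}$. $\square$

## 3. Main Results

In [5] the operator $S$ is given on $K$, but the algorithm applies it to points $Ay_n$ that need not lie in $K$. The statement therefore presupposes either that $Ay_n\in K$ or that $S$ is inverse strongly monotone on a larger domain. The set $D$ below covers both readings.

**Theorem 3.1.** *Let $C\subset H_1$ and $K\subset H_2$ be nonempty closed convex subsets of Hilbert spaces, and let $K\subset D\subset H_2$. Let $T:C\to H_1$ and $S:D\to H_2$ be $u$-inverse strongly monotone, and let $A:H_1\to H_2$ be bounded and linear with adjoint $A^*$. Let $T_i:C\to C$ $(i\in\mathbb N)$ and $U:K\to K$ be nonexpansive, and let $f:C\to C$ be a contraction with constant $\alpha\in[0,1)$. Assume that the set $\Omega$ in (1.3) is nonempty.*

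*Let $W_n$ be given by (2.4) with $\lambda_i\in(0,1)$. Fix $\theta\in(0,1]$ and $r>0$ with $r\|A\|^2<1$. Starting from $x_0\in C$, define for $n\ge0$*
$$
\begin{aligned}
y_n&=P_C(I-\beta_nT)x_n,\\
l_n&=P_K(I-\beta_nS)Ay_n,\\
h_n&=P_C\big(y_n+rA^*(Ul_n-Ay_n)\big),\\
z_n&=(1-\theta)x_n+\theta W_nh_n,\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)z_n .
\end{aligned} \tag{3.1}
$$
*Suppose that (3.1) is defined, that is, $Ay_n\in D$ for all $n$ (this is automatic if $A(C)\subset D$), and that*

- (C₁) *$\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (C₂) *$0<a\le\beta_n\le b<2u$ for some constants $a,b$.*

*Then:*

(a) *exactly one point $q\in\Omega$ satisfies $q=P_\Omega f(q)$;*

(b) *$x_n\to q$.*

*Proof.* By Lemma 2.1(i) and (2.3), $\Omega$ is closed and convex. Hence $P_\Omega f$ is a contraction of the complete set $\Omega$ into itself, which proves (a). Put
$$
g=f(q)-q,\qquad e_n=\|x_n-q\|,\qquad c=1-\alpha,\qquad \kappa=1-\frac b{2u}.
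$$
Then $c,\kappa>0$, and by (2.1),
$$
\langle g,p-q\rangle\le0\qquad(p\in\Omega). \tag{3.2}
$$

**Step 1. The stages from $x_n$ to $W_nh_n$ do not increase the distance to $q$.**

Lemma 2.2 gives
$$
\|y_n-q\|^2\le e_n^2-\kappa\|x_n-y_n\|^2 . \tag{3.3}
$$
Put $w_n=Ul_n-Ay_n$. Since $\|Ul_n-Aq\|\le\|l_n-Aq\|$, the same lemma in $H_2$ gives
$$
2\langle Ay_n-Aq,w_n\rangle+\|w_n\|^2=\|Ul_n-Aq\|^2-\|Ay_n-Aq\|^2\le-\kappa\|Ay_n-l_n\|^2 .
$$
Expanding $\|h_n-q\|^2\le\|y_n-q+rA^*w_n\|^2$, we obtain
$$
\|h_n-q\|^2\le\|y_n-q\|^2-r\kappa\|Ay_n-l_n\|^2-r(1-r\|A\|^2)\|w_n\|^2 . \tag{3.4}
$$
Put $v_{n,k}=U_{n,k}h_n$ and $\delta_{n,k}=\|h_n-q\|^2-\|v_{n,k}-q\|^2$. Apply (2.2) to $v_{n,k}=\lambda_kT_kv_{n,k+1}+(1-\lambda_k)h_n$ and use $\|T_kv_{n,k+1}-q\|\le\|v_{n,k+1}-q\|$. This gives
$$
\delta_{n,k}\ge\lambda_k\delta_{n,k+1}+\lambda_k(1-\lambda_k)\|T_kv_{n,k+1}-h_n\|^2\qquad(1\le k\le n). \tag{3.5}
$$
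As $\delta_{n,n+1}=0$, every $\delta_{n,k}$ is nonnegative. Since $v_{n,1}=W_nh_n$, we conclude that
$$
\|W_nh_n-q\|\le\|h_n-q\|\le\|y_n-q\|\le e_n . \tag{3.6}
$$
In particular $\|z_n-q\|\le e_n$. Because $x_{n+1}-q-\alpha_ng=\alpha_n(f(x_n)-f(q))+(1-\alpha_n)(z_n-q)$, it follows that
$$
\|x_{n+1}-q-\alpha_ng\|\le\alpha_n\alpha e_n+(1-\alpha_n)\|z_n-q\|\le(1-c\alpha_n)e_n . \tag{3.7}
$$
By induction, $e_n\le\max\{e_0,\|g\|/c\}$.

Let $L=\limsup_ne_n$ and fix $\varepsilon>0$. Take a subsequence satisfying (2.5), and thin it so that $x_n\rightharpoonup x^*$. *From now on, $n$ runs through this subsequence.*

**Step 2. We have $x^*\in\Omega$ and $x_{n+1}\rightharpoonup x^*$.**

Since $e_{n+1}\to L$ and $\alpha_n\to0$, (3.7) gives $\liminf\|z_n-q\|\ge L$. Also,
$$
\|z_n-q\|\le(1-\theta)e_n+\theta\|W_nh_n-q\|\qquad\text{and}\qquad\limsup e_n\le L .
$$
Hence $\liminf\|W_nh_n-q\|\ge L$, and *all four terms of (3.6) tend to $L$*. By (3.3) and (3.4),
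$$
x_n-y_n\to0,\qquad Ay_n-l_n\to0,\qquad w_n\to0 .
$$
Consequently $Ul_n-l_n\to0$ and $\|h_n-y_n\|\le r\|A\|\,\|w_n\|\to0$.

We also have $\delta_{n,1}\to0$. By (3.5) and induction on $k$, for each fixed $k$ we get $\delta_{n,k}\to0$ and $T_kv_{n,k+1}-h_n\to0$. Therefore
$$
v_{n,k}-h_n=\lambda_k(T_kv_{n,k+1}-h_n)\to0\qquad\text{for each fixed }k.
$$
Thus $y_n$, $h_n$ and each $v_{n,k}$ converge weakly to $x^*$, while $Ay_n$ and $l_n$ converge weakly to $Ax^*$.

In each row of the following table, $s_n-t_n\to0$. So Lemma 2.1(ii) applies, with step size $1$ and (2.3) in the last two rows.

| $E$ | $B$ | $s_n$ | $t_n$ | Conclusion |
|---|---|---|---|---|
| $C$ | $T$ | $x_n$ | $y_n$ | $x^*\in\mathrm{VI}(C,T)$ |
| $K$ | $S$ | $Ay_n$ | $l_n$ | $Ax^*\in\mathrm{VI}(K,S)$ |
| $K$ | $I-U$ | $l_n$ | $Ul_n$ | $Ax^*\in F(U)$ |
| $C$ | $I-T_k$ | $v_{n,k+1}$ | $T_kv_{n,k+1}$ | $x^*\in F(T_k)$ |

Hence $x^*\in\Omega$. Finally, $z_n=(1-\theta)x_n+\theta v_{n,1}\rightharpoonup x^*$. Since $\{f(x_n)\}$ is bounded and $\alpha_n\to0$, also $x_{n+1}\rightharpoonup x^*$.

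**Step 3. We have $L=0$.**

Take the inner product of $x_{n+1}-q-\alpha_ng$ with $x_{n+1}-q$. By (3.7) and (2.5),
$$
e_{n+1}^2-\alpha_n\langle g,x_{n+1}-q\rangle\le(1-c\alpha_n)e_ne_{n+1}\le(1-c\alpha_n)e_{n+1}^2+\varepsilon\alpha_ne_{n+1}.
$$
Cancel $e_{n+1}^2$, divide by $\alpha_n$ and pass to the limit. By Step 2 and (3.2),
$$
cL^2\le\varepsilon L+\langle g,x^*-q\rangle\le\varepsilon L .
$$
As $\varepsilon>0$ was arbitrary, $L=0$. Since $L$ is the upper limit of the full sequence $\{e_n\}$, this proves (b). $\square$

The original theorem is a special case.

**Corollary 3.2** (He and Du [5, Theorem 3.5]). *In the setting of Theorem 3.1, with (C₁) and (C₂), let $\theta\in(0,1)$, $\beta_n\in(0,1)$, $|\beta_{n+1}-\beta_n|\to0$ and $0<\lambda_i\le\xi<1$ for all $i$. Then (a) and (b) hold.*

Corollaries 3.6–3.11 of [5] follow by the substitutions made there. Taking instead $T_i=I$, $U=I$, $\theta=1$ and $D=H_2$ gives the following result for the split problem of [1].

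**Corollary 3.3.** *Let $C,K,T,A,f,r$ be as in Theorem 3.1, and let $S:H_2\to H_2$ be $u$-inverse strongly monotone. Assume (C₁), (C₂) and $\Omega_0=\{p\in\mathrm{VI}(C,T):Ap\in\mathrm{VI}(K,S)\}\ne\emptyset$. For any $x_0\in C$, the sequence defined by*
$$
\begin{aligned}
y_n&=P_C(I-\beta_nT)x_n,\qquad l_n=P_K(I-\beta_nS)Ay_n,\\
x_{n+1}&=\alpha_nf(x_n)+(1-\alpha_n)P_C\big(y_n+rA^*(l_n-Ay_n)\big)
\end{aligned}
$$
*converges strongly to the unique fixed point of $P_{\Omega_0}f$.*

**Remark 3.4.** (a) Several ingredients are known, and were proved above to keep the argument self-contained. Lemma 2.1 is Minty's classical argument [15]. Lemma 2.2 is a standard estimate, of which a two-point form appears in [10, Lemma 2.2]. The expansion behind (3.4) is the one in [5, (3.6)]. Inequality (3.5) appears in the proof of [10, Theorem 3.1], and Sulaver also shows, for the scheme of [10], that $\sup_i\lambda_i<1$ is unnecessary. That slow variation of the parameters can be dropped is in line with [8–10]. Lemma 2.3 is a relative of Maingé's lemma [11], with a penalty in the spirit of Ekeland's principle [16].

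(b) The contribution here is the reduction of the whole proof to the subsequence (2.5). The penalty $\varepsilon\sum_{i<k}\alpha_i$ makes that subsequence available whether or not $\{e_n\}$ is eventually monotone. This removes the case distinction and the infinite-product estimate used in [10, Theorem 4.3]. Since all distances in (3.6) have the same limit, no weighted sum of residuals has to be formed. We also never need nonexpansiveness of $W_n$ or $P_C(I-\beta_nT)$, or a separate demiclosedness principle. The longer estimates of [10] yield convergence rates under an error bound, which the present argument does not provide.
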